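\documentclass[final,times,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{assumption}[theorem]{Assumption}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newdefinition{algorithm}[theorem]{Algorithm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Cr}{\mathcal{C}_\rho}
\newcommand{\Tab}{\mathcal{T}}

\begin{document}
\begin{frontmatter}

\title{Instance Optimal Horizon Adaptation for Nonlinear Model Predictive Controllers under a Known Cost Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how short the horizon of a model predictive controller can be if a degree of suboptimality $\alpha$ must be guaranteed and only a bound on the optimal cost in terms of the stage cost is known in advance. We give an adaptation strategy which yields a static state feedback, admits a common Lyapunov function and guarantees $\alpha$ along the closed loop. We compare it with all deterministic controllers which access the model through predicted stage costs and give this guarantee for every system obeying the bound. Let $\alpha\ge(\sqrt5-1)/2$. On each single system whose optimal first inputs are not isolated, the strategy needs at most \textit{twice} the maximal horizon and \textit{three times} the mean horizon of any such competitor. Here, the competitor is charged at each time for the hardest state predicted for that time. No controller achieves smaller factors which are independent of the cost bound. For smaller $\alpha$, the comparison holds with factors depending on $\alpha$ only.
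\end{abstract}

\end{frontmatter}

\section{Introduction}

Nonlinear model predictive control (NMPC) approximates the solution of an infinite horizon optimal control problem by solving a truncated problem at each time instant and applying the first element of its solution. Stability may be lost by the truncation. It can be restored by terminal conditions \cite{MRRS2000} or by a sufficiently long horizon \cite{GMTT2005,GR2008,GPSW2010}. In the latter case, relaxed dynamic programming \cite{LR2006} also bounds the loss of performance. The horizon obtained in this way covers the worst state of the worst system which satisfies the assumptions, and is usually much longer than necessary.

For this reason, Pannek \cite{P2011} proposed to adapt the horizon online until a relaxed Lyapunov inequality holds with a prescribed degree of suboptimality, see also \cite{JP2011}. In his experiments the mean horizon drops from $6$ to between $2.25$ and $3.21$. Two questions remain open there. The first concerns the guarantee. Different horizons have no common Lyapunov function, so the closed loop estimate requires an additional assumption, and the resulting degree may be much smaller than the prescribed one. The second concerns the purpose of the adaptation: are the horizons close to the shortest ones with which the guarantee can be given \textit{for the system at hand}?

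In this work we answer both questions, assuming that a bound $V_\infty\le\rho(l^*)$ on the optimal cost in terms of the stage cost is known. The bound may be local and crude, but it cannot be dispensed with. We show the following.
\begin{itemize}
\item There is a state dependent horizon for the plain NMPC problem which is computable online, admits a common Lyapunov function and guarantees the prescribed degree $\alpha\in(0,1)$ along the closed loop (Theorem \ref{thm:guarantee}).
\item Take any deterministic controller which accesses the model through predicted stage costs and guarantees $\alpha$ for all systems obeying the bound. It may be tailored to one of these systems. If $\alpha\ge(\sqrt5-1)/2\approx0.618$ and the optimal first inputs of that system are not isolated, then on that very system our horizon is larger by a factor of at most $2$ in the maximum and at most $3$ in the mean. The competitor is charged at each time for the hardest state predicted for that time. For smaller $\alpha$ the factors are larger, but depend on $\alpha$ only (Theorem \ref{thm:optimal}).
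\item No controller with this guarantee achieves factors below $2$ or $3$ uniformly in the bound $\rho$ (Theorem \ref{thm:sharp}).
\end{itemize}

Several other adaptation strategies with guarantees are known. In \cite{G2010} the decrease accumulated along the closed loop is monitored, in \cite{GR2013} the horizon is increased until a controllability condition holds, and in \cite{K2016} a terminal control Lyapunov function is tested. Closest to our setting is the stopping criterion of Granzotto et al.\ \cite{GPNBD2020}, which uses the same kind of prior knowledge and also gives a static feedback. It may exceed our horizon by an unbounded factor, see Remark \ref{rem:linear}. The idea of certifying a decrease only after a variable number of steps is taken from \cite{PW2011}, see also \cite{GPSW2010,A2017,FEG2022}. To our knowledge, none of these works compares its horizon, system by system, with that of other controllers. This kind of comparison is known as instance optimality \cite{FLN2003}. Our lower bound is related in spirit to forecast horizons \cite{BS1988}, and our estimate of the mean horizon adapts a counting argument of Alon and Yuster \cite{AY1995}.

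Section \ref{sec:setup} contains the setting. In Section \ref{sec:scheme} we state the adaptive scheme and prove the closed loop estimate. Section \ref{sec:optimal} compares its horizon with that of arbitrary controllers, and Section \ref{sec:sharp} shows that the factors are sharp. Section \ref{sec:conclusion} lists the questions we leave open.

\section{Setup and Preliminaries}
\label{sec:setup}

We fix a set $\U$ of control values. A \textit{system} $\Sigma=(\X,f,l)$ consists of a set $\X$, dynamics
\begin{align*}
x(n+1)=f(x(n),u(n)),\qquad x(0)=x_0,
\end{align*}
with $f:\X\times\U\to\X$, and a stage cost $l:\X\times\U\to[0,\infty]$. A pair $(x,u)$ which violates a constraint is given the cost $\infty$ and an arbitrary successor. Time varying problems are covered by including time in the state. With $x_u(\cdot,x)$ denoting the solution for the control sequence $u$, we set
\begin{align*}
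J_N(x,u)=\sum_{k=0}^{N-1}l(x_u(k,x),u(k)),\qquad V_N(x)=\inf_u J_N(x,u)
\end{align*}
for $N\in\N_0\cup\{\infty\}$, and $l^*=V_1$.

Throughout, the desired degree of suboptimality $\alpha\in(0,1)$ is fixed. So is a nondecreasing function $\rho:[0,\infty)\to[0,\infty]$ with $\rho(s)\ge s$ and $\lim_{s\to0}\rho(s)=\rho(0)=0$.

\begin{assumption}\label{ass:class}
For all $x\in\X$, the infimum defining $V_N(x)$ is attained for each finite $N$, the value $V_\infty(x)$ is finite, and $V_\infty(x)\le\rho(l^*(x))$.
\end{assumption}

We denote the class of all systems satisfying Assumption \ref{ass:class} by $\Cr$. The choice $\rho(s)=\gamma s$ gives the usual cost controllability condition \cite{GMTT2005,GR2008}. Since $\rho$ may be infinite above some threshold, a bound near the target is enough.

Let $\mu_N(x)$ be a minimizer of $l(x,u)+V_{N-1}(f(x,u))$, selected from the set of minimizers by a fixed rule. We define the optimal open loop solution and its partial costs by $y_N(0,x)=x$, $P_N(0,x)=0$ and
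\begin{align*}
y_N(k+1,x)&=f\big(y_N(k,x),\mu_{N-k}(y_N(k,x))\big),\\
P_N(k+1,x)&=P_N(k,x)+l\big(y_N(k,x),\mu_{N-k}(y_N(k,x))\big)
\end{align*}
for $0\le k<N$. Then $P_N(N,x)=V_N(x)$, and each tail of this solution is the open loop solution for the correspondingly shorter horizon.

A prediction over $N\ge1$ steps provides the lower bound $V_N$ for $V_\infty$, and also the upper bound
\begin{align}\label{eq:B}
B_N(x)=\min_{0\le k<N}\ \inf_{u}\big\{J_k(x,u)+\rho\big(l^*(x_u(k,x))\big)\big\}.
\end{align}
Indeed, Assumption \ref{ass:class} gives
\begin{align}\label{eq:order}
V_N\le V_{N+1}\le V_\infty\le B_{N+1}\le B_N\le B_1=\rho(l^*).
\end{align}

\begin{lemma}\label{lem:small}
Let $\Sigma\in\Cr$ and $x\in\X$. For all sufficiently large $N$ there is an index $1\le k<N$ with $B_1(y_N(k,x))\le(1-\alpha)V_N(x)$.
\end{lemma}
\begin{proof}
For some such $k$ we have $l^*(y_N(k,x))\le V_\infty(x)/(N-1)$, hence $B_1(y_N(k,x))\le\rho(V_\infty(x)/(N-1))$. If $l^*(x)>0$, this is eventually below $(1-\alpha)l^*(x)\le(1-\alpha)V_N(x)$. If $l^*(x)=0$, it vanishes since $V_\infty(x)=0$.
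\end{proof}

For these $N$ we obtain $\alpha B_N(x)\le\alpha(2-\alpha)V_N(x)\le V_N(x)$. Therefore the \textit{critical horizon}
\begin{align}\label{eq:h}
h(x)=\min\{N\ge1\mid \alpha B_N(x)\le V_N(x)\}
\end{align}
is finite.

\section{An Adaptive NMPC Scheme with a Common Lyapunov Function}
\label{sec:scheme}

The a posteriori test in \cite{P2011} accepts a horizon $N$ at $x$ if
\begin{align}\label{eq:local}
V_N(f(x,\mu_N(x)))+\alpha\, l(x,\mu_N(x))\le V_N(x).
\end{align}
Without the additional assumption made there, this does not imply stability.

\begin{example}
Let $0<\delta<1-\alpha$ and consider states $z_1,\dots,z_5$ with stage costs $1,1,\delta,3,0$. Each $z_i$, $i\le4$, leads to $z_{i+1}$, and $z_5$ is an equilibrium. The only choice occurs at $z_2$, from where one may also return to $z_1$. At $z_1$ the horizon $2$ satisfies \eqref{eq:local}, since $V_2(z_1)=2$ and $V_2(z_2)=1+\delta$. At $z_2$ the horizon $2$ selects $z_3$ and is rejected. The horizon $3$ selects $z_1$ and is accepted, since $V_3(z_2)=3$ and $V_3(z_1)=2+\delta$. Thus every step passes the test, but the closed loop cycles at infinite cost.
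\end{example}

We therefore rate all horizons on one scale. For $N\ge2$ let
\begin{align}
R_N(x)&=\min_{1\le k<N}\big\{\alpha P_N(k,x)+B_{N-k}(y_N(k,x))\big\},\label{eq:R}\\
W_N(x)&=\max\{V_N(x),R_N(x)\}.\nonumber
\end{align}
The Lyapunov function will be the minimum of $W_N$ over \textit{all} $N\ge2$. The term $R_N$ makes it decrease, and the term $V_N$ allows us to find the minimum by a finite search.

\begin{algorithm}\label{alg}
At each time instant $n$:
\begin{enumerate}
\item Measure $x=x(n)$.
\item For $N=2,3,\dots$ compute $V_N(x)$ and $W_N(x)$ until $\min_{2\le j\le N}W_j(x)\le V_N(x)$. Denote the final $N$ by $H(x)$.
\item Let $\nu(x)$ be the smallest minimizer of $W_j(x)$ over $2\le j\le H(x)$ and apply $\mu(x):=\mu_{\nu(x)}(x)$.
\end{enumerate}
\end{algorithm}

No information is passed from one time instant to the next. We write $W(x)=W_{\nu(x)}(x)$ and denote the infinite horizon cost of the closed loop by $V^\mu_\infty$.

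\begin{theorem}\label{thm:guarantee}
Let $\Sigma\in\Cr$. Then Step 2 of Algorithm \ref{alg} terminates for all $x\in\X$, and
\begin{gather}
W(f(x,\mu(x)))+\alpha\, l(x,\mu(x))\le W(x),\label{eq:lyap}\\
\alpha V^\mu_\infty(x)\le W(x)\le V_{H(x)}(x)\le V_\infty(x).\label{eq:perf}
\end{gather}
If in addition $\X$ is a metric space and $a_1(\mathrm{dist}(x,x^*))\le l^*(x)\le a_2(\mathrm{dist}(x,x^*))$ with $a_1,a_2\in\mathcal K_\infty$, then $x^*$ is stable and attracts all closed loop solutions.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:small} and \eqref{eq:order} we have $R_N(x)\le V_N(x)$ for large $N$, which shows termination. The stopping criterion gives the last two inequalities in \eqref{eq:perf}. For $j>H(x)$ we have $W_j(x)\ge V_j(x)\ge V_{H(x)}(x)\ge W(x)$. Hence
\begin{align}\label{eq:global}
W(x)=\min_{j\ge2}W_j(x)\qquad\text{for all }x\in\X.
\end{align}
Abbreviate $\nu=\nu(x)$, $x^+=f(x,\mu(x))$ and $l_0=l(x,\mu(x))$, and let $k$ attain the minimum in $R_\nu(x)$. If $k=1$, then
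\begin{align*}
W(x^+)\le V_\infty(x^+)\le B_{\nu-1}(x^+)=R_\nu(x)-\alpha l_0\le W(x)-\alpha l_0 .
\end{align*}
If $k\ge2$, then $\nu-1\ge2$ and $y_{\nu-1}(k-1,x^+)=y_\nu(k,x)$. Using the index $k-1$ in \eqref{eq:R} yields $R_{\nu-1}(x^+)\le R_\nu(x)-\alpha l_0$. Moreover, $V_{\nu-1}(x^+)=V_\nu(x)-l_0$. By \eqref{eq:global} we obtain $W(x^+)\le W_{\nu-1}(x^+)\le W(x)-\alpha l_0$.

This proves \eqref{eq:lyap}, and summation along the closed loop completes \eqref{eq:perf}. Stability follows from $l^*(x(n))\le W(x(n))\le W(x_0)\le\rho(l^*(x_0))$, and attraction from summability of $l^*(x(n))$.
\end{proof}

\begin{remark}\label{rem:effort}
Evaluating \eqref{eq:R} for all $N\le H=H(x)$ takes $O(H^3)$ auxiliary problems, each shorter than $H$. There are two ways to reduce this number.

(i) If $B_{N-k}$ is replaced by $B_1$, then only $l^*$ along the open loop solution is needed. Theorem \ref{thm:guarantee} holds with the same proof, but we do not claim the results of Section \ref{sec:optimal} for this variant.

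(ii) If the controller may store a plan, $2H$ problems suffice. Give a plan $u\in\U^k$, $k\ge1$, the value $\alpha J_k(x,u)+\rho(l^*(x_u(k,x)))$, and suppose that the least value is attained for each $k$. Increase $N$ until some plan with $k<N$ has value at most $V_N(x)$. Since the least of these values is at most $R_j(x)$ for all $j\le N$, this happens no later than at $H(x)$. Keep the better one of this plan and the remainder of the previous plan, if any, and apply its first element. The stored value is at most $V_\infty(x)$ and decreases by at least $\alpha l$ in each step. When a plan expires, this follows from $V_\infty\le\rho(l^*)$. Thus the degree $\alpha$ is guaranteed, and the upper bounds on the horizon derived below remain valid.
\end{remark}

\section{Optimality of the Adaptation Strategy}
\label{sec:optimal}

\subsection{A Lower Bound for Arbitrary Controllers}

We first specify the competitors. The \textit{prediction} $\Tab_N(x)$ of length $N$ at $x$ is the map which assigns to every $u\in\U^N$ the list of its $N$ stage costs $l(x_u(k,x),u(k))$.

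\begin{definition}\label{def:controller}
A \textit{predictive controller} is a deterministic rule which, at time $n$, requests $\Tab_1(x(n)),\Tab_2(x(n)),\dots$, stops at some length $r_n\ge1$ and applies a control value $u(n)$. Its decisions may depend in any way on the measured states $x(0),\dots,x(n)$ and on all predictions received so far. Its \textit{horizon} at time $n$ is
\begin{align*}
N_n=\max_{0\le j\le n}(j+r_j)-n .
\end{align*}
It is \textit{admissible} if, for every $\Sigma\in\Cr$ and every initial value, all $r_n$ are finite and
\begin{align}\label{eq:admissible}
\alpha\sum_{k=n}^\infty l(x(k),u(k))\le V_\infty(x(n))\qquad\text{for all }n\in\N_0 .
\end{align}
\end{definition}

Thus $N_n$ is the number of stages from time $n$ on which have been predicted, at that time or earlier. In particular $N_{n+1}\ge N_n-1$. By Theorem \ref{thm:guarantee}, Algorithm \ref{alg} is admissible with $r_n=H(x(n))$.

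A competitor may use memory, unlimited computation, terminal weights formed from the stage cost, several open loop steps or a posteriori tests. It may even contain the optimal feedback of one particular system. What is excluded is a guarantee which rests on an offline analysis of that system rather than on $\rho$ and the predictions.

We call a system \textit{regular} if its optimal first inputs are not isolated, in the sense that
\begin{align}\label{eq:regular}
\inf\{J_N(x,u)\mid u\in\U^N,\ u(0)\ne v\}=V_N(x)\qquad\text{for all }v\in\U
\end{align}
holds for all $x\in\X$ and $N\ge1$. This is the case if $f$ and $l$ are continuous, $l$ is finite and $\U$ is a metric space without isolated points. It is also the case if each $J_N(x,\cdot)$ is convex and each state admits two different feasible inputs.

In a \textit{tree system} the states are, up to their names, the finite words $w$ over $\U$, and $f(w,u)=wu$. Its root is the empty word. The next lemma shows that an admissible controller can only rely on the costs it has seen.

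\begin{lemma}\label{lem:seen}
Let an admissible controller be started at the root of a tree system in $\Cr$, and suppose that \eqref{eq:regular} holds for $x=x(n)$ and $N=N_n$. Then
\begin{align*}
\alpha\sum_{k=n}^\infty l(x(k),u(k))\le V_{N_n}(x(n)).
\end{align*}
\end{lemma}
\begin{proof}
Take $\tilde u\in\U^{N_n}$ with $\tilde u(0)\ne u(n)$ and set the stage cost to zero at the word $x(n)\tilde u$ and at all its extensions. At these words $V_\infty=l^*=0$. At all other words $l^*$ is unchanged and $V_\infty$ has not grown. Finite horizon minima are still attained: for a given word and horizon, all sequences which are affected share one new cost, which does not exceed their old costs. Hence the new system belongs to $\Cr$.

Predictions requested up to time $n$ involve only words of length less than $n+N_n$. Later ones involve only $x(n)u(n)$ and its extensions. The controller therefore produces the same run with the same costs. Now \eqref{eq:admissible} for the new system bounds the left hand side by $J_{N_n}(x(n),\tilde u)$. Taking the infimum over $\tilde u$ proves the claim.
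\end{proof}

For a controller $K$, let $N^K(x)$ be the horizon $N_0$ which it uses when started at $x$.

\begin{proposition}\label{prop:lower}
Let $\Sigma\in\Cr$ be regular and let $K$ be admissible. Then $N^K(x)\ge h(x)$ for all $x\in\X$.
\end{proposition}
\begin{proof}
Let $N=N^K(x)$ and let $b\le B_N(x)$ be a real number. We build a tree system whose root is named $x$. For a word $w$ of length $k$ write $x_w=x_w(k,x)$ and set
\begin{align*}
l'(w,u)=\begin{cases}l(x_w,u),&k<N,\\ \max\{0,b-J_N(x,w)\},&k=N,\\ 0,&k>N.\end{cases}
\end{align*}
We check Assumption \ref{ass:class}. For $k\ge N$ all optimal values at $w$ equal the stage cost, and $\rho(s)\ge s$. For $k<N$ the problems with horizon at most $N-k$ are those of $\Sigma$. For every longer horizon, including $\infty$, the optimal value is
\begin{align*}
\max\{V_{N-k}(x_w),\ b-J_k(x,w)\},
\end{align*}
and it is attained by extending a minimizer for $V_{N-k}(x_w)$. Both entries are at most $\rho(l^*(x_w))$, the second one by \eqref{eq:B}. Hence the tree system belongs to $\Cr$.

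Its prediction of length $N$ at the root equals $\Tab_N(x)$. So $K$ again stops at length $N$, and \eqref{eq:regular} holds at the root for this $N$. Every infinite control sequence from the root costs at least $b$, and Lemma \ref{lem:seen} with $n=0$ gives $\alpha b\le V_N(x)$. Since $b$ was arbitrary, $\alpha B_N(x)\le V_N(x)$.
\end{proof}

Proposition \ref{prop:lower} also shows that prior knowledge is necessary. Consider $f(x,u)=x/2$ and $l(x,u)=|x|$ with at least two control values. For $\rho(s)=\gamma s$ and $x\neq0$ we have $h(x)\to\infty$ as $\gamma\to\infty$. Thus no controller is admissible for all $\gamma$ at once.

\subsection{The Maximal and the Mean Horizon}

Let $m$ be the smallest integer with $(1-\alpha^2)^m\le1-\alpha$, that is
\begin{align}\label{eq:m}
m=\left\lceil\frac{\ln(1-\alpha)}{\ln(1-\alpha^2)}\right\rceil .
\end{align}
We always have $m\ge2$, with equality if and only if $\alpha^2+\alpha\ge1$, i.e.\ $\alpha\ge(\sqrt5-1)/2$. The search in Algorithm \ref{alg} ends at the latest when the open loop solution contains $m$ critical horizons one after the other.

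\begin{lemma}\label{lem:hops}
Let $\Sigma\in\Cr$, $x\in\X$ and $0\le k_1<\dots<k_m<k_{m+1}=N$. If $k_i+h(y_N(k_i,x))\le k_{i+1}$ for $i=1,\dots,m$, then $H(x)\le N$.
\end{lemma}
\begin{proof}
It suffices to show $R_N(x)\le V_N(x)$. Suppose the contrary and write $y_k=y_N(k,x)$, $P_k=P_N(k,x)$ and $D_k=V_N(x)-\alpha P_k$. Then $B_{N-k}(y_k)>D_k$ for $1\le k<N$, and $B_N(y_0)\ge D_0$ by \eqref{eq:order}. For $k=k_i$ and $j=h(y_k)$ we obtain
\begin{align*}
P_{k_{i+1}}-P_{k_i}\ge V_j(y_k)\ge\alpha B_j(y_k)\ge\alpha B_{N-k}(y_k)\ge\alpha D_{k_i}.
\end{align*}
Hence $D_{k_{i+1}}\le(1-\alpha^2)D_{k_i}$, with strict inequality for $i=m$ since $k_m\ge1$. This leads to the contradiction
\begin{align*}
(1-\alpha)V_N(x)=D_N<(1-\alpha^2)^mD_{k_1}\le(1-\alpha)V_N(x).
\end{align*}
\end{proof}

For the mean horizon we need a counting lemma. It is a variant of the ``123 theorem'' \cite{AY1995}, and the proof follows the argument given there. We write $e^j$ for the $j$-fold composition of a map $e$.

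\begin{lemma}\label{lem:count}
Let $e:\N_0\to\N_0$ be nondecreasing with $e(n)>n$. For a finite set $S\subset\N_0$ let $\pi_j(S)$ be the number of pairs $(s,t)\in S^2$ with $s\le t<e^j(s)$. Then $\pi_m(S)\le(2m-1)\pi_1(S)$.
\end{lemma}
\begin{proof}
Call $s,t\in S$ \textit{$j$-close} if $\max\{s,t\}<e^j(\min\{s,t\})$. Each element is $j$-close to itself, and removing an element $z$ lowers $\pi_j$ by the number of elements which are $j$-close to $z$. Choose $z$ with the largest number $\Delta$ of $1$-close elements. Then any set of pairwise $1$-close elements has at most $\Delta$ members.

An element which is $m$-close but not $1$-close to $z$ lies in one of the $2(m-1)$ sets
\begin{align*}
\{t\in S\mid e^j(z)\le t<e^{j+1}(z)\},\qquad\{t\in S\mid e^j(t)\le z<e^{j+1}(t)\}
\end{align*}
with $1\le j<m$. Let $s\le t$ belong to the same set. In the first case $e(s)\ge e^{j+1}(z)>t$. In the second case $t\ge e(s)$ would give $e^j(t)\ge e^{j+1}(s)>z$, which is false. So each set consists of pairwise $1$-close elements. Removing $z$ thus lowers $\pi_1$ by $\Delta$ and $\pi_m$ by at most $(2m-1)\Delta$, and the claim follows by induction on $|S|$.
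\end{proof}

Along a closed loop solution of Algorithm \ref{alg}, let
\begin{align*}
Y_t=\{y_N(t-n,x(n))\mid 0\le n\le t,\ \max\{1,t-n\}<N\le H(x(n))\}
\end{align*}
be the finite set of states which are predicted for time $t$. We can now state our main result.

\begin{theorem}\label{thm:optimal}
Let $\Sigma\in\Cr$ be regular and let $K$ be any admissible controller. Let $N_n$ be the horizons of Algorithm \ref{alg} started at some $x_0\in\X$, and let $M_t$ be integers with $M_t\ge N^K(y)$ for all $y\in Y_t$. Then, with $m$ from \eqref{eq:m},
\begin{align}
\sup_n N_n&\le m\,\sup_t M_t,\label{eq:peak}\\
\limsup_{T\to\infty}\frac1T\sum_{n<T}N_n&\le(2m-1)\limsup_{T\to\infty}\frac1T\sum_{t<T}M_t .\label{eq:mean}
\end{align}
In particular, $N_n\le m\sup_{y\in\X}N^K(y)$ for all $n$. For $\alpha\ge(\sqrt5-1)/2$ the two factors are $2$ and $3$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:lower} we have $h\le M_t$ on $Y_t$. The map $e(n)=\min_{t\ge n}(t+M_t)$ is nondecreasing and satisfies $n<e(n)\le n+M_n$.

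Fix $n$, put $N=e^m(n)-n\ge2$ and suppose $H(x(n))>N$. Then $y_N(k,x(n))\in Y_{n+k}$ for $0\le k<N$. For $i=1,\dots,m$ choose $t_i\ge e^{i-1}(n)$ with $t_i+M_{t_i}=e^i(n)$. The indices $k_i=t_i-n$ satisfy the hypothesis of Lemma \ref{lem:hops}, which gives the contradiction $H(x(n))\le N$. Thus $n+H(x(n))\le e^m(n)$ for all $n$. Since $e^m$ is nondecreasing, we obtain
\begin{align}\label{eq:envelope}
N_n\le e^m(n)-n ,
\end{align}
and \eqref{eq:peak} follows.

Next, apply Lemma \ref{lem:count} to $S=\{0,\dots,e^m(T)-1\}$. Together with \eqref{eq:envelope} this gives
\begin{align*}
\sum_{n<T}N_n\le\pi_m(S)\le(2m-1)\pi_1(S)\le(2m-1)\sum_{t<e^m(T)}M_t .
\end{align*}
We may assume that the right hand side of \eqref{eq:mean} is finite, and it remains to show $e(T)/T\to1$. Let $c=\min\{e(T)-T,T\}$. By definition of $e$ we have $M_{T+j}\ge c-j$ for $0\le j<c$. Hence $c^2/2\le\sum_{t<2T}M_t=O(T)$, and so $e(T)-T=O(\sqrt T)$.
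\end{proof}

The factors depend neither on the system nor on $\rho$, and difficult states matter only while they are being predicted. Note that $M_t$ is not the horizon along the competitor's own trajectory in general. The two agree if the competitor follows a schedule in time, for instance one fitted in hindsight to the jumps of a reference signal.

Regularity was only used to obtain $h\le M_t$ on $Y_t$. Under this inequality, \eqref{eq:peak} and \eqref{eq:mean} hold for every $\Sigma\in\Cr$.

\begin{remark}\label{rem:linear}
For $\rho(s)=\gamma s$, $\gamma>1$, we have $h\le\lceil\gamma\ln(1/(1-\alpha))\rceil$. Indeed, if $\alpha B_N(x)>V_N(x)$, then \eqref{eq:B} shows that $E_k=V_N(x)/\alpha-P_N(k,x)$ satisfies $E_{k+1}<(1-1/\gamma)E_k$ for $0\le k<N$. Since $E_N=(1-\alpha)E_0$, this forces $1-\alpha<\exp(-N/\gamma)$. Our horizon is therefore at most linear in $\gamma$, the growth known for multistep schemes \cite{GPSW2010}.

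In comparison, the criterion in \cite[Corollary 5]{GPNBD2020} with state measure $l^*$ asks for $V_N-V_{N-1}\le\varepsilon l^*$ with $\varepsilon<1/\gamma$. For $f(x,u)=(1-1/\gamma)x$, $l(x,u)=|x|$ and $x\ne0$, this requires $N>(\gamma-1)\ln\gamma$.
\end{remark}

\section{Sharpness of the Factors}
\label{sec:sharp}

We now show that the factors $2$ and $3$ cannot be avoided by any controller, whether static or not. In the systems below, decisions take effect with a long delay. A controller which happens to decide correctly needs only a short horizon, whereas one which errs repeatedly must look further ahead to keep its guarantee.

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$, let $\U$ have at least four elements, and let $L\ge2$ be an integer. Let $\rho(s)=\gamma s$ with $\gamma$ sufficiently large, depending on $\alpha$ and $L$. Then for every admissible controller $A$ there are a regular tree system $\Sigma\in\Cr$ and an admissible controller $K$ with the following properties.
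\begin{itemize}
\item[(i)] Wherever $K$ is started in $\Sigma$, its horizon at a word of length $t$ is $M_t=L+1-(t\bmod L)$. This sequence has maximum $L+1$ and mean $(L+3)/2$.
\item[(ii)] The horizons of $A$, started at the root of $\Sigma$, satisfy
\begin{align*}
\sup_nN_n\ge2L,\qquad\liminf_{T\to\infty}\frac1T\sum_{n<T}N_n\ge\frac{3L+1}2 .
\end{align*}
\end{itemize}
The ratios of these bounds to the values in (i) tend to $2$ and $3$ as $L\to\infty$.
\end{theorem}
\begin{proof}
\textit{Step 1: Parameters.} Let $d=14$ and choose $q>0$ with
\begin{align*}
\sum_{k=0}^{2d+2}q^k<\frac1\alpha<\sum_{k=0}^{2d+3}q^k .
\end{align*}
Any $q$ slightly below the value at which the first sum equals $1/\alpha$ will do. For $0<p<\min\{q,1\}$ set $\sigma_j=1+q+\dots+q^j+q^jp/(1-p)$. Consider sequences which start at $1$ and whose consecutive ratios lie in $\{p,q\}$. Among those with at most $j$ ratios equal to $q$, the largest sum is $\sigma_j$. It is attained if the first $j$ ratios equal $q$.

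Fix $p$ so small that $\alpha\sigma_{2d+2}<1$, and put $\theta=\sigma_{d+1}/\gamma$. For large $\gamma$ we have
\begin{align}\label{eq:par}
\alpha\sigma_{2d+2}<1-L\theta,\qquad\alpha\sum_{k=0}^{2d+3}q^k>1+qL\theta .
\end{align}

\textit{Step 2: A family of systems.} Split $\U$ into two parts $\U_0,\U_1$ with at least two elements each. Block $i$ consists of the words of length $iL+j$, $0\le j<L$. Every word of length $iL$ carries a mark $\omega\in\{0,1\}$. The input applied at this word is the \textit{decision} of block $i$. It is \textit{good} if it lies in $\U_\omega$ and \textit{bad} otherwise. Along a path from the root we define $s_0=1$ and
\begin{align*}
s_{i+1}=\begin{cases}q\,s_i,&\text{if $i\ge d$ and the decision of block $i-d$ was bad},\\ p\,s_i,&\text{otherwise.}\end{cases}
\end{align*}
The stage cost at a word of length $iL+j$ is $\theta s_i$ for $j<L-1$ and $(1-(L-1)\theta)s_i$ for $j=L-1$, regardless of the input. So block $i$ costs $s_i$ in total, and its marks affect only the stages from $(i+d+1)L$ on.

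Start anywhere in block $i$ and make all decisions of later blocks good. Then at most $d+1$ further ratios equal $q$, hence $V_\infty\le\sigma_{d+1}s_i=\gamma\theta s_i\le\gamma l^*$. Costs depend only on the parts in which the inputs lie, so minima are attained and \eqref{eq:regular} holds. Every marking thus defines a regular system in $\Cr$.

\textit{Step 3: The controller $K$.} Fix a marking and call the system $\Sigma$. At a word of length $t$, the controller $K$ requests predictions up to length $M_t$, which reach the first stage of the next block. As long as the measured states and the predictions agree with a run of $\Sigma$, it makes good decisions and applies a fixed input in between. From the first time $\tau$ at which they disagree, it runs Algorithm \ref{alg} with the parameter
\begin{align*}
\alpha'=\alpha\sigma_{2d+2}/(1-L\theta)\in(\alpha,1)
\end{align*}
in place of $\alpha$. Since $t+M_t$ is nondecreasing, (i) holds.

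To prove admissibility, run $K$ on any system in $\Cr$. For $n\ge\tau$, inequality \eqref{eq:admissible} follows from Theorem \ref{thm:guarantee}. Let $n<\tau$ and let $x(n)$ lie in block $i$. The prediction at time $n$ contains the last stage of this block, hence
\begin{align}\label{eq:spike}
V_\infty(x(n))\ge(1-L\theta)s_i .
\end{align}
If $\tau=\infty$, the cost from time $n$ on is at most $\sigma_{d+1}s_i$. Otherwise, let $x(\tau-1)$ lie in block $i'$. The prediction at time $\tau-1$ and the bound $V_\infty\le\gamma l^*$ show that $V_\infty(x(\tau))$ is at most the remaining cost of block $i'$ plus $\gamma\theta s_{i'+1}=\sigma_{d+1}s_{i'+1}$. By Theorem \ref{thm:guarantee}, the cost from time $n$ on is then at most
\begin{align*}
\frac1{\alpha'}\big(s_i+\dots+s_{i'}+\sigma_{d+1}s_{i'+1}\big).
\end{align*}
The decisions of the blocks $i+1,\dots,i'$ were good. So the bracket is the sum of a sequence which starts at $s_i$ and has at most $2d+2$ ratios equal to $q$. In both cases the cost is at most $\sigma_{2d+2}s_i/\alpha'=(1-L\theta)s_i/\alpha$. Together with \eqref{eq:spike}, this gives \eqref{eq:admissible}.

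\textit{Step 4: The marking.} We run $A$ from the root and assign the marks as late as possible. Whenever a requested prediction reaches stage $(i+d+1)L$, all unmarked words of length $iL$ receive the mark $0$. Whenever $A$ makes a decision at an unmarked word, we mark this word such that the decision is bad. Words which are never marked in this way receive the mark $0$.

Each prediction is determined by the marks assigned when it is delivered. Hence this run is the run of $A$ on the resulting system $\Sigma$. In particular $A$ stops requesting at each time, since it is admissible. By construction,
\begin{align}\label{eq:good}
N_{iL}>(d+1)L\quad\text{if the decision of block $i$ is good.}
\end{align}
Suppose, on the other hand, that $i\ge d$ and that the decisions of the blocks $i-d,\dots,i+d+2$ are all bad. Then the cost from time $iL$ on is at least $s_i\sum_{k=0}^{2d+3}q^k$, whereas $V_{2L-1}(x(iL))\le(1+qL\theta)s_i$. By Lemma \ref{lem:seen} and \eqref{eq:par}, in this case
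\begin{align}\label{eq:bad}
N_{iL}\ge2L .
\end{align}

\textit{Step 5: Counting.} Let $\Gamma$ be the set of indices of blocks with a good decision, and put $G=\Gamma+\{0,\dots,7\}$ and $F=\Gamma+\{-16,\dots,14\}$. Recall that $d=14$ and $N_{n+1}\ge N_n-1$. By \eqref{eq:good} we have $N_{iL}\ge8L$ for $i\in G$. By \eqref{eq:bad} we have $N_{iL}\ge2L$ for $i\notin F$, $i\ge d$. Since $G\subset F$,
\begin{align*}
N_{iL}/L\ge2-2\cdot\mathbf 1_F(i)+8\cdot\mathbf 1_G(i)\qquad\text{for all }i\ge d .
\end{align*}
The set $F$ is covered by the translates $G-16$, $G-8$, $G$ and $G+8$. Hence $|F\cap[0,I)|\le4|G\cap[0,I)|+O(1)$, and so $\sum_{i<I}N_{iL}\ge2LI-O(1)$ as $I\to\infty$. This gives $\sup_nN_n\ge2L$. Finally, the mean of $N_n$ over block $i$ is at least $N_{iL}-(L-1)/2$, which completes the proof of (ii).
\end{proof}

\begin{remark}
As $\alpha\to0$ we have $m\sim1/\alpha$, and this order is correct for the maximal horizon. For $\alpha<1/3$, take $q=1$ and the largest integer $d$ with $2d+3<1/\alpha$ in the above construction. The first inequality in \eqref{eq:par} can still be achieved, and Steps 2 and 3 as well as \eqref{eq:good} need nothing more. If all decisions of $A$ were bad, its cost would be infinite. Hence $\sup_nN_n>(d+1)L$, and no factor below $(1-3\alpha)/(2\alpha)$ is possible uniformly in $\rho$.
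\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Given a bound on the optimal cost, the horizon of the plain NMPC scheme can be adapted by a static rule without any loss in the guaranteed degree of suboptimality. For regular systems and $\alpha\ge(\sqrt5-1)/2$, no admissible controller undercuts this rule by more than a factor of $2$ in the maximal or $3$ in the mean horizon, in the sense of Theorem \ref{thm:optimal}, and both factors are the best possible. The exact factors for smaller $\alpha$ remain open. Moreover, we measured the length of the predictions and not the computing time, and we assumed an exact model and exact minimizers. Extensions to inexact optimization, to disturbances and to stage costs which are merely detectable are natural next steps.

\end{document}
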